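# A Note on the Sparse Positivstellensatz over Symmetric Cones: A Short Proof by Bernstein Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Kojima and Muramatsu proved that a sparse polynomial which is positive on a set defined by symmetric cone constraints has a sparse SOS (sum of squares) representation, provided that the blocks of variables have the running intersection property and each block satisfies Putinar's compactness condition. We give a short proof of their theorem. Its main step splits a finite table of Bernstein coefficients among the blocks, and the representation is read off from the pieces. The proof uses no measures, no Weierstrass approximation, no eigenvalue estimates, and none of the representation theorems of Cassier, Schmüdgen, Putinar or Lasserre. It quotes only the self-duality of symmetric cones and the Krivine–Stengle theorem for one inequality. The latter serves only to obtain bounds on the variables.

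**Key words.**

Polynomial Optimization, Symmetric Cone, Sum of Squares, Running Intersection Property, Bernstein Polynomial

## 1 Main result

Let $I_1,\dots,I_m$ be nonempty subsets of $\{1,\dots,n\}$, called *blocks*. For $x=(x_1,\dots,x_n)$, write $x_I=(x_i: i\in I)$. For each $j$, let $(\mathcal E_j,\circ)$ be a Euclidean Jordan algebra with inner product $\bullet$ and symmetric cone $\mathcal E_{j+}=\{v\circ v: v\in\mathcal E_j\}$, and let $g_j\in\mathcal E_j[x_{I_j}]$ be a polynomial in $x_{I_j}$ with coefficients in $\mathcal E_j$. Put

$$
K=\{x\in\mathbb R^n: g_j(x_{I_j})\in\mathcal E_{j+}\ (j=1,\dots,m)\},\qquad 
\mathcal V=\sum_{j=1}^m\mathbb R[x_{I_j}].
$$

Given $f\in\mathcal V$, the sparse polynomial optimization problem over symmetric cones is

$$
\langle POP\rangle\qquad \text{minimize } f(x)\ \text{ subject to } x\in K .
$$

Its SOS relaxation is built from the cones

$$
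\mathcal C_j=\mathbb R[x_{I_j}]^2+g_j\bullet\mathcal E_j[x_{I_j}]^2,\qquad \mathcal C=\sum_{j=1}^m\mathcal C_j\subset\mathcal V,
$$

where the superscript 2 denotes sums of squares (see Section 2.1). We need two conditions, the running intersection property and Putinar's condition on each block:

$$
\forall \ell\in\{1,\dots,m-1\}\ \ \exists s>\ell;\quad I_\ell\cap(I_{\ell+1}\cup\dots\cup I_m)\subset I_s, \tag{1}
$$

$$
\forall j\in\{1,\dots,m\}\ \ \exists p_j\in\mathcal C_j;\quad \{x_{I_j}: p_j(x_{I_j})\ge0\}\text{ is compact.} \tag{2}
$$

**Theorem 1** (Kojima and Muramatsu [11]) *Under (1) and (2), every $a\in\mathcal V$ that is positive on $K$ lies in $\mathcal C$.*

Theorem 1 of [11] also assumes that $K$ is nonempty, that the feasible set of each block is nonempty and compact, and that the blocks cover all the variables. We do not use these assumptions.

The proof in [11] reduces the theorem to Lasserre's sparse representation theorem [14], by means of Putinar's lemma [16] and a lemma from [10] on a Jordan-algebraic penalty function. Lasserre's theorem rests in turn on semidefinite duality, the moment problem and the gluing of measures.

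The simplest earlier argument that we know is due to Grimm, Netzer and Schweighofer [9]. They treat scalar constraints and assume that each $\mathcal C_j$ contains a ball polynomial $M-\sum_{i\in I_j}x_i^2$. After a penalty step, they have a sparse polynomial that is positive on a cube. They minimize a summand over some of its variables, prove that the minimum is continuous, and replace it by a polynomial using the Weierstrass theorem, keeping a positive margin at each stage. This gives one positive polynomial per block. The SOS representations of these polynomials are then quoted from Cassier's theorem [6].

We expand in the Bernstein basis *first* and split *afterwards*. The object to be split is then a finite table of nonnegative numbers, so the splitting is exact and needs no continuity argument, approximation or margin. Moreover, the pieces are already the coefficients of the desired representation, so no representation theorem remains to be applied. This is the proof of Lemma 2, and it is the only part of the argument that we claim as new.

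Its ingredients are classical. Certifying positivity by Bernstein coefficients goes back to [2]. The splitting is the elimination step of nonserial dynamic programming [4], whose continuous version appears in [9]; see [5] for related linear programs for discretized polynomial problems. Korda, Magron and Ríos-Zertuche [12] also use a positive polynomial kernel in the sparse setting, but apply it after a decomposition as in [9]. The statement of Lemma 2 is known from the sparse linear programming certificates of [20].

The other two lemmas adapt known arguments, and we prove them in full. Lemma 3 is the argument of Berr and Wörmann [3], with an identity as in [17] and [1, Lemma 9]. Lemma 4 uses the scalar penalty of [18] and the monotonicity argument of [9, Theorem 4], after self-duality has reduced the cone constraints to scalar ones.

Section 2 contains the proof. Section 3 deduces the convergence of the sparse relaxation, and Section 4 comments on the two quoted facts and on degrees.

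## 2 Proof

### 2.1 Sums of squares and two classical facts

For a Euclidean Jordan algebra $\mathcal E$, let $\mathcal E[x_I]^2$ be the set of finite sums of polynomials $v\circ v$ with $v\in\mathcal E[x_I]$. Products and inner products of polynomials are taken pointwise. The case $\mathcal E=\mathbb R$ gives the usual cone $\mathbb R[x_I]^2$. Since

$$
q^2\,\bigl(g_j\bullet(v\circ v)\bigr)=g_j\bullet\bigl((qv)\circ(qv)\bigr)\qquad(q\in\mathbb R[x_{I_j}]),
$$

the convex cone $\mathcal C_j$ is closed under multiplication by elements of $\mathbb R[x_{I_j}]^2$.

For $p\in\mathbb R[x_I]$, put

$$
T_I(p)=\mathbb R[x_I]^2+\mathbb R[x_I]^2\,p .
$$

This set is closed under sums and products. If $p\in\mathcal C_j$, then $T_{I_j}(p)\subset\mathcal C_j$.

For $\rho>0$, let $H_I(\rho)$ be the set of nonnegative linear combinations of the products

$$
\prod_{i\in I}(\rho+x_i)^{k_i}(\rho-x_i)^{l_i}\qquad(k_i,l_i\in\{0,1,2,\dots\}).
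$$

We quote the following two facts.

**(F1)** Self-duality [8, Theorem III.2.1]. An element $z\in\mathcal E$ lies in $\mathcal E_+$ if and only if $z\bullet(v\circ v)\ge0$ for all $v\in\mathcal E$.

**(F2)** The Krivine–Stengle theorem for one inequality ([13, 19]; see [15, Theorem 2.2.1]). If $p,h\in\mathbb R[x_I]$ and $h>0$ on $\{x_I:p(x_I)\ge0\}$, then $\sigma h=1+\tau$ for some $\sigma,\tau\in T_I(p)$.

### 2.2 Proof of Theorem 1

We use three lemmas, which are proved in Sections 2.3–2.5.

**Lemma 2** *Assume (1) and let $\rho>0$. If $b\in\mathcal V$ is positive on $[-\rho,\rho]^n$, then $b\in\sum_{j=1}^m H_{I_j}(\rho)$.*

**Lemma 3** *If $p\in\mathbb R[x_I]$ and $\{x_I:p(x_I)\ge0\}$ is compact, then $H_I(\rho)\subset T_I(p)$ for all sufficiently large $\rho$.*

**Lemma 4** *If $a\in\mathbb R[x]$ is positive on $K$ and $B\subset\mathbb R^n$ is compact, then $a-\psi$ is positive on $B$ for some $\psi\in\mathcal C$.*

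By (2) and Lemma 3, there is $\rho>0$ with $H_{I_j}(\rho)\subset T_{I_j}(p_j)\subset\mathcal C_j$ for every $j$. Lemma 4 gives $\psi\in\mathcal C$ such that $a-\psi$ is positive on $[-\rho,\rho]^n$. Since $a-\psi\in\mathcal V$, Lemma 2 yields

$$
a\in\psi+\sum_{j=1}^m H_{I_j}(\rho)\subset\mathcal C .
$$

This proves Theorem 1. □

### 2.3 Proof of Lemma 2

The invertible substitution $x_i\mapsto\rho(2x_i-1)$ preserves each $\mathbb R[x_{I_j}]$. It turns $\rho+x_i$ and $\rho-x_i$ into positive multiples of $x_i$ and $1-x_i$. So we may work on $[0,1]^n$ with the factors $x_i$ and $1-x_i$.

*Expansion.* For an integer $N\ge1$, let $\beta_k(t)=\binom Nk t^k(1-t)^{N-k}$. For $0\le d\le N$, the binomial theorem gives

$$
t^d=t^d\bigl(t+(1-t)\bigr)^{N-d}=\sum_{k=0}^N\frac{k(k-1)\cdots(k-d+1)}{N(N-1)\cdots(N-d+1)}\,\beta_k(t). \tag{3}
$$

In particular, $\sum_k\beta_k=1$. Write $b=\sum_\alpha c_\alpha x^\alpha$, take $N\ge\deg b$, and put $\Gamma=\{0,\dots,N\}^n$. Applying (3) in each variable, we obtain

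$$
b(x)=\sum_{k\in\Gamma}b_N(k/N)\prod_{i=1}^n\beta_{k_i}(x_i),\quad\text{where}\quad 
b_N(y)=\sum_\alpha c_\alpha\prod_{i=1}^n\prod_{\nu=0}^{\alpha_i-1}\frac{y_i-\nu/N}{1-\nu/N}. \tag{4}
$$

As $N\to\infty$, each fraction tends to $y_i$ uniformly on $[0,1]$. Hence $b_N\to b$ uniformly on $[0,1]^n$, and we can fix $N$ with $b_N(k/N)\ge0$ for all $k\in\Gamma$.

The term of $b_N$ indexed by $\alpha$ involves only the variables of $x^\alpha$, so $b_N\in\mathcal V$. Therefore

$$
b_N(k/N)=\varphi_1(k)+\dots+\varphi_m(k),\quad\text{where }\varphi_j:\Gamma\to\mathbb R\text{ depends only on }k_{I_j}. \tag{5}
$$

*Splitting.* We make all the $\varphi_j$ nonnegative while preserving (5). Suppose that, for some $\ell<m$,

$$
\varphi_1\ge0,\ \dots,\ \varphi_{\ell-1}\ge0\quad\text{and}\quad\varphi_\ell+\dots+\varphi_m\ge0. \tag{6}
$$

Initially this holds with $\ell=1$. Let $U=I_{\ell+1}\cup\dots\cup I_m$ and

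$$
\mu(k)=\min\{\varphi_\ell(k'):k'\in\Gamma,\ k'_U=k_U\}.
$$

Then $\varphi_\ell-\mu\ge0$. If $k'$ attains the minimum, then

$$
\mu(k)+\sum_{j>\ell}\varphi_j(k)=\sum_{j\ge\ell}\varphi_j(k')\ge0 .
$$

Since $\Gamma$ is a product set, $\mu$ depends only on $k_{I_\ell\cap U}$. By (1), it depends only on $k_{I_s}$ for some $s>\ell$. Replace $\varphi_\ell$ by $\varphi_\ell-\mu$ and $\varphi_s$ by $\varphi_s+\mu$. This preserves (5) and gives (6) for $\ell+1$. When $\ell$ reaches $m$, all the $\varphi_j$ are nonnegative.

Now insert (5) into (4). In the $j$th term, sum over the indices $k_i$ with $i\notin I_j$, using $\sum_k\beta_k=1$. The result is

$$
b(x)=\sum_{j=1}^m\ \sum_{k_{I_j}\in\{0,\dots,N\}^{I_j}}\varphi_j(k_{I_j})\prod_{i\in I_j}\binom N{k_i}x_i^{k_i}(1-x_i)^{N-k_i},
$$

which has the required form. □

### 2.4 Proof of Lemma 3

We omit the subscript $I$ from $T$ and $H$, and put $u=\sum_{i\in I}x_i^2$. The identity

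$$
2\rho(\rho\pm x_i)=(\rho\pm x_i)^2+(u-x_i^2)+(\rho^2-u)\qquad(i\in I)
$$

shows that, for every $q\in\mathbb R[x_I]$ and $\rho>0$,

$$
\rho^2-u\in T(q)\ \Longrightarrow\ H(\rho)\subset T(q). \tag{7}
$$

Choose $R>0$ such that $h=R^2-u$ is positive on $\{p\ge0\}$. Take $\sigma,\tau$ from (F2) and put $w=1+\tau$. Both $w$ and $wh=\sigma h^2$ lie in $T(p)$, so $w\,T(h)\subset T(p)$.

Choose $c>0$ such that $2c-1-w$ is positive on $[-R,R]^I$. By Lemma 2 for the single block $I$, and by (7), this polynomial lies in $H(R)\subset T(h)$. Hence all four terms on the right of the identity

$$
R^2c^2-u=wh+\tau u+R^2w(2c-1-w)+R^2(w-c)^2
$$

lie in $T(p)$. Thus $\rho^2-u\in T(p)$ for every $\rho\ge Rc$, and (7) applies. □

### 2.5 Proof of Lemma 4

The compact set $Z=\{x\in B:a(x)\le0\}$ does not meet $K$. By (F1), at each point of $Z$ some polynomial $g_j\bullet(v\circ v)\in\mathcal C_j$, with $v\in\mathcal E_j$ constant, is negative. By compactness, there are finitely many such polynomials $q_1,\dots,q_L$ of which at least one is negative at each point of $Z$. After rescaling the vectors $v$, we have $q_l\le1$ on $B$. Each $\mathcal C_j$ is closed under multiplication by squares in its own variables, so

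$$
\psi_r=\sum_{l=1}^L q_l(1-q_l)^{2r}\in\mathcal C\qquad(r=1,2,\dots).
$$

For real $t\le1$, the sequence $t(1-t)^{2r}$ is nonincreasing in $r$. Its limit is $0$ if $t\ge0$ and $-\infty$ if $t<0$. So for each $x\in B$, the sequence $a(x)-\psi_r(x)$ is nondecreasing. It tends to $+\infty$ if some $q_l(x)<0$. Otherwise $x\notin Z$, and it tends to $a(x)>0$.

The relatively open sets $\{x\in B:a(x)-\psi_r(x)>0\}$ therefore increase with $r$ and cover $B$. Since $B$ is compact, one of them equals $B$. □

## 3 Convergence of the sparse SOS relaxation for $\langle POP\rangle$

For completeness, we recall how Theorem 1 gives the convergence result of [11]. Let $r_j=\lceil\deg g_j/2\rceil$. For integers $r\ge\max\{\deg f/2,r_1,\dots,r_m\}$, put

$$
\zeta_r=\sup\Bigl\{\zeta: f-\zeta\in\sum_{j=1}^m\bigl(\mathbb R[x_{I_j}]_r^2+g_j\bullet\mathcal E_j[x_{I_j}]_{r-r_j}^2\bigr)\Bigr\}.
$$

Here a subscript bounds the degree of the polynomials being squared, and $\sup\emptyset=-\infty$. Let $\zeta^*=\inf_K f$.

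**Theorem 5** ([11]) *If (1) and (2) hold and $K\ne\emptyset$, then $\zeta_r$ is nondecreasing and tends to $\zeta^*$.*

*Proof:* By (F1), every element of $\mathcal C$ is nonnegative on $K$. Hence $\zeta_r\le\zeta^*$. By (2), each $x_{I_j}$ is bounded on $K$, so $\zeta^*$ is finite. The truncated cones increase with $r$, and their union is $\mathcal C$. For each $\epsilon>0$, Theorem 1 gives $f-\zeta^*+\epsilon\in\mathcal C$, so $\zeta_r\ge\zeta^*-\epsilon$ for all large $r$. □

## 4 Concluding remarks

The fact (F2) is used only in Lemma 3, which involves neither sparsity nor cones. If each $\mathcal C_j$ contains a ball polynomial, as assumed in [9], then (7) replaces Lemma 3 and the proof quotes nothing except (F1).

Under condition (2), some result from real algebra is unavoidable, because Theorem 1 implies Artin's solution of Hilbert's seventeenth problem in a few lines. Let $F\in\mathbb R[z]$ be a nonzero, everywhere nonnegative polynomial in a vector variable $z$. With two more variables $y$ and $t$, take $m=1$, $\mathcal E_1=\mathbb R$ and

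$$
g_1=p_1=-\bigl(F+(1-yF)^2\bigr)\bigl(\|z\|^2+y^2+t^2\bigr).
$$

The factor $F+(1-yF)^2$ is everywhere positive, so $K=\{0\}$. Theorem 1 gives $1-t=\sigma_0+\sigma_1g_1$ with sums of squares $\sigma_0,\sigma_1$. Substituting $y=1/F$ and $t=2$ yields $S_1F=1+S_0$, where $S_0$ and $S_1$ are sums of squares of rational functions. Then $S_1\neq0$, and $F=(1+S_0)S_1/S_1^2$ is such a sum as well.

Because the splitting is exact, Lemma 2 needs no larger $N$ than the dense Bernstein expansion does. An explicit value is easy to give. The fraction in (3) is the probability that $d$ independent uniform draws from $\{1,\dots,N\}$ are all at most $k$, conditioned on their being distinct. It differs from $(k/N)^d$ by at most the probability of a repetition, which is at most $\binom d2/N$. Consequently, for $b=\sum_\alpha c_\alpha x^\alpha\in\mathcal V$ of degree $D\ge1$ and for $N\ge D$,

$$
|b_N(k/N)-b(k/N)|\le\frac1N\binom D2\sum_\alpha|c_\alpha|\qquad(k\in\Gamma).
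$$

If (1) holds and $b\ge\epsilon>0$ on $[0,1]^n$, the construction in Section 2.3 therefore works for every integer

$$
N\ge\max\Bigl\{D,\ \epsilon^{-1}\binom D2\sum_\alpha|c_\alpha|\Bigr\}.
$$

This is the order $1/\epsilon$ known for dense certificates of the same type [7]. The bound concerns Lemma 2 only, and we claim no degree bound for Theorem 1.
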